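\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\calA}{\mathcal A}
\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{When Can an Unbiased Monte Carlo Estimator Have a Sub-Gaussian Running Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When copies of an unbiased estimator run in parallel, the tail of the running time decides when the last copy finishes. Existing work analyzes this tail for given estimators. We ask how light it can be for any estimator of an expectation under an unnormalized density, with cost measured in density evaluations. We answer the question for continuous, H\"older and analytic targets on the $d$-dimensional torus. Among these classes, a sub-Gaussian running time is possible only for analytic targets in dimension one. For a strip of analyticity of half-width $a$, the optimal tail is $\exp(-(a+o(1))n^2)$ and the optimal completion time at precision $\epsilon$ is $(1+o(1))\sqrt{2\log(1/\epsilon)/a}$. No average of independent biased replicates improves even the constant. The optimal exact sampler has half this tail exponent, and adaptive rejection sampling has at most a quarter of it. The lower bounds come from a determinantal differential operator that annihilates every adaptive algorithm making few evaluations. The same method rules out tails lighter than exponential for Gaussian targets in high dimension.
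\end{abstract}

\section{Introduction}

Unbiased Monte Carlo estimators can be replicated on independent processors and averaged, and the average is ready when the slowest replicate ends \citep{GH91}. \citet{WBG24} quantified this completion time. For mean-squared error $\epsilon^2$, it is $O(\log(1/\epsilon))$ if the running time of one replicate is sub-exponential, and $O(\sqrt{\log(1/\epsilon)})$ if it is sub-Gaussian. Under drift and coupling conditions, unbiased Markov chain Monte Carlo (MCMC) \citep{GR14,JOA20} belongs to the first case. None of their applications belongs to the second. Is this a limitation of the known estimators, or of the problem? More generally, how light can the tail be for an algorithm that has the same information as Metropolis--Hastings?

Earlier work mostly bounds the tails of particular constructions. Recent examples are the analysis of coupled chains under contractivity \citep{CLUE26} and the geometrically truncated estimators of reciprocals in \citet{CCS24}. For algorithms that see only coin flips, \citet{NP05} showed that simulation with an exponential tail corresponds to analyticity of the function simulated. Density evaluations allow more, because the target can be learned along the way, as in adaptive rejection sampling \citep{GW92,ALCB19}. The closest result we know is due to \citet{HB23}. They combine interpolation with rejection to sample an $s$-smooth target in dimension $d$, using $n$ evaluations, with error of order $(Kn^{-s/d})^{n/2}$. We know of no matching lower bound in that regime.

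Our main result, Theorem~\ref{thm:main}, is summarized below. The middle column is the best tail exponent of an unbiased estimator with bounded variance and cost $C$, in the worst case over the class. The last column is the best completion time of any average of independent replicates, biased or not, with $\ell=\log(1/\epsilon)$.

\begin{center}
\begin{tabular}{lll}
\toprule
Log-density on $\bT^d$ & $-\log\bP[C\ge n]$ & Completion time\\
\midrule
Continuous & $\Theta(n)$ & $\Theta(\ell)$\\
H\"older of order $s>0$ & $\sim(2s/d)\,n\log n$ & $\sim(d/s)\,\ell/\log\ell$\\
Analytic, $d\ge2$ & $\Theta(n^{1+1/d})$ & $\Theta(\ell^{d/(d+1)})$\\
Analytic in $|\operatorname{Im}z|<a$, $d=1$ & $\sim an^2$ & $\sim\sqrt{2\ell/a}$\\
\bottomrule
\end{tabular}
\end{center}

In each row, a single unbiased estimator that does not depend on $\epsilon$ attains both entries, at expected total cost $O(\epsilon^{-2})$.

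The analytic rows present two difficulties. First, the usual lower bounds hide information in bumps with disjoint supports \citep{Nov88}, and no analytic bumps exist. We use instead that a Toeplitz determinant of order $n$ vanishes on measures with fewer than $n$ atoms. This yields a linear differential equation satisfied by the mean output of every algorithm making fewer than $n$ evaluations. For fixed evaluation points, this is the annihilation principle for ridge functions \citep{LP93}. We show that it survives adaptivity.

Second, rejection sampling does not reach the resulting bound. Its $k$-th evaluation benefits only from the $k-1$ earlier ones. The optimal estimator lets each evaluation benefit from all the others. The simplest instance is
\[
y_1y_2=\tfrac12y_1^2+\tfrac12y_2^2-\tfrac12(y_1-y_2)^2 .
\]
If $y_1,y_2$ are values of a smooth function at nearby points, the only term requiring both values is quadratically small. Lemma~\ref{lem:split} gives a decomposition of this kind for any number of points in any position.

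Section~\ref{sec:general} sets up the model and proves two general theorems. Section~\ref{sec:apps} applies them to the classes above, and Section~\ref{sec:completion} derives the completion times. Section~\ref{sec:gauss} treats Gaussian targets in high dimension. Section~\ref{sec:disc} closes with open questions.

\section{Cost analysis for general algorithms}\label{sec:general}

\subsection{Problem formulation}

Let $\mu$ be the uniform distribution on $\bT^d=(\bR/2\pi\mathbb Z)^d$, and write $\nu h=\int h\,d\nu$. A potential $V:\bT^d\to\bR$ defines $w=e^{-V}$ and the target $\pi_V(dx)=w(x)\mu(dx)/\mu w$. We wish to estimate $\pi_Vf$, where $f$ is a known measurable function with $|f|\le1$ that is not almost everywhere constant. Fix $M>0$. The potential lies in one of the following classes.
\begin{itemize}
\item $\calH_0$: continuous functions with $|V|\le M$.
\item $\calH_s$, $s>0$: the ball of radius $M$ in the H\"older space $C^{k,s-k}(\bT^d)$, where $k=\lceil s\rceil-1$. In particular $|V|\le M$.
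\item $\calS_a$, $a>0$: functions with a holomorphic extension to $\{\max_j|\operatorname{Im}z_j|<a\}$ that is bounded by $M$ in modulus.
\end{itemize}
Constants may depend on the class and on $f$, but not on $V$.

An algorithm $\calA$ draws a random seed and evaluates $V$, or equivalently $w$, at successive points. Each point, the decision to stop, and the output $W$ are Borel functions of the seed and the values seen so far. The cost $C=C(\calA)$ is the number of evaluations. We always assume $\sup_V\bE_V|W|<\infty$, and write $b_\calA(V)$ and $v_\calA(V)$ for the bias and variance. An \emph{exact sampler} outputs a point with law $\pi_V$ for every $V$ in the class.

\begin{example}
Coupled random-walk Metropolis chains use at most two evaluations per step. The associated unbiased MCMC estimator is an algorithm in the above sense.
\end{example}

\begin{example}\label{ex:reject}
Rejection sampling under the constant envelope $e^M$ is an exact sampler on $\calH_0$, with $\bP_V[C>n]\le(1-e^{-2M})^n$. Applying $f$ to its output gives a bounded unbiased estimator.
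\end{example}

As in \citet{WBG24}, we run independent copies $\calA_1,\dots,\calA_m$ and average their outputs. The optimal worst-case completion time is
\[
T^*(\epsilon)=\inf\Big\{\sup_V\bE_V\big[\max_{i\le m}C(\calA_i)\big]:\ \sup_V\big(b_\calA(V)^2+v_\calA(V)/m\big)\le\epsilon^2\Big\}.
\]
The infimum is over both $\calA$ and $m$, so it includes biased algorithms tuned to $\epsilon$ and any number of processors.

\subsection{Analysis of adaptive algorithms}

In this subsection the unknown is a parameter $t\in\bR^p$, and a query $x$ reveals the orthogonal projection of $t$ onto a subspace $E_x$. Fix the seed, and interrupt the algorithm if it asks for an $n$-th query. The parameters that produce a given complete record of answers form an affine subspace, which we call a \emph{cell}. Its normal space is $E_{x_1}+\dots+E_{x_k}$, where $x_1,\dots,x_k$ are the queries made and $k<n$. Both $\mathbf 1\{C<n\}$ and $W\mathbf 1\{C<n\}$ are constant on cells. Integrals over an affine subspace refer to Lebesgue measure of its own dimension.

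\begin{lemma}\label{lem:cells}
Let $\varphi$ be a bounded Borel function on $\bR^p$ with compact support. If its integral over every cell is nonnegative, then $\int_{\bR^p}\varphi\ge0$.
\end{lemma}

\begin{proof}
The parameters consistent with the first $k$ answers form an affine subspace $\mathcal L$. If the algorithm has stopped or $k=n-1$, then $\mathcal L$ is a cell. Otherwise the next query is the same throughout $\mathcal L$, and its possible answers cut $\mathcal L$ into parallel affine subspaces. By Fubini's theorem, the integral over $\mathcal L$ is nonnegative if the integral over each of these is. Downward induction on $k$ ends with $\mathcal L=\bR^p$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $P$ be a real homogeneous polynomial of degree $r\ge1$ that vanishes on $E_{x_1}+\dots+E_{x_{n-1}}$ for all queries $x_1,\dots,x_{n-1}$. Let $\chi$ be a compactly supported probability density of class $C^r$, and let $F$ be smooth near its support. Every algorithm satisfies
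\[
\sup_{t\in\operatorname{supp}\chi}\Big(|\bE_tW-F(t)|+\bE_t[|W|;C\ge n]\Big)\ \ge\ \frac{\big|\int\chi\,P(\partial)F\big|}{\|P(\partial)\chi\|_1}.
\]
\end{theorem}

\begin{proof}
Put $\psi=P(-\partial)\chi$. Its Fourier transform is a constant multiple of $P\hat\chi$, so it vanishes on the normal space $E$ of any cell. The function $y\mapsto\int_{y+E^\perp}\psi$ on $E$ is continuous and compactly supported, and its Fourier transform is $\hat\psi|_E=0$. Hence $\psi$ integrates to zero over every cell.

Apply Lemma~\ref{lem:cells} to $\pm\psi W\mathbf 1\{C<n,|W|\le K\}$, average over the seed, and let $K\to\infty$. Dominated convergence gives $\int\psi(t)\,\bE_t[W;C<n]\,dt=0$. Therefore
\[
\int\chi\,P(\partial)F=\int\psi F=\int\psi(t)\Big(F(t)-\bE_tW+\bE_t[W;C\ge n]\Big)dt,
\]
and the claim follows.
\end{proof}

When each query reveals one coordinate and $P$ is a product of coordinates, this is a continuous form of the polynomial method for decision trees \citep{NS94}. For analytic targets a single evaluation involves all the coordinates, and $P$ will be a determinant.

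\subsection{Analysis of series estimators}

All our algorithms come from series of the following form.

\begin{definition}\label{def:exp}
An \emph{expansion} is a countable family of weights $g_\iota>0$ and integer costs $n_\iota\ge n_0\ge1$, not depending on $V$, together with a representation
\begin{equation}\label{eq:exp}
\pi_Vh=\nu h+\sum_\iota\bE\big[G_\iota\,(h(Y_\iota)-h(Y'_\iota))\big]
\end{equation}
valid for all $V$ in the class and all bounded measurable $h$, in which:
\begin{itemize}
\item $Y_\iota$ and $Y'_\iota$ each have law $\mu$, and $|G_\iota|\le g_\iota$;
\item $\nu$ is a probability measure determined by $n_0$ fixed evaluations, and $\nu\ge2(\sum_\iota g_\iota)\mu$;
\item $\nu$ and $(G_\iota,Y_\iota,Y'_\iota)$ can be obtained together from $n_\iota$ evaluations.
\end{itemize}
We write $\Delta_n=\sum_{\iota:\,n_\iota=n}g_\iota$.
\end{definition}

\begin{theorem}\label{thm:upper}
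Suppose the class has an expansion with $A=\sum_nn^2\Delta_n^2<\infty$. Then there is an unbiased algorithm with variance at most $7A$ and $\bP_V[C=n]=n^2\Delta_n^2/A$. There is also an exact sampler with $\bP_V[C=n]=2\Delta_n$ for $n>n_0$.
\end{theorem}

\begin{proof}
We use the single-term estimator of \citet{RG15}. Choose $\iota$ with probability $p_\iota=n_\iota^2\Delta_{n_\iota}g_\iota/A$, and return
\[
W=\nu f+G_\iota\,(f(Y_\iota)-f(Y'_\iota))/p_\iota .
\]
This is unbiased by \eqref{eq:exp}. Its variance is at most $4\sum_\iota g_\iota^2/p_\iota\le4A\sum_nn^{-2}\le7A$.

For the sampler, choose $\iota$ with probability $2g_\iota$. Return $Y_\iota$ with probability $\frac12+G_\iota/(2g_\iota)$, and $Y'_\iota$ otherwise. This branch contributes $2g_\iota\mu+\bE[G_\iota(\delta_{Y_\iota}-\delta_{Y'_\iota})]$ to the law of the output. If no $\iota$ is chosen, sample from the normalization of $\nu-2(\sum_\iota g_\iota)\mu$. The contributions add up to $\pi_V$.
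\end{proof}

Thus an estimator pays the square of $\Delta_n$ in its tail, while a sampler pays $\Delta_n$ itself. The same square will arise in the lower bound, from the Cauchy--Schwarz inequality.

\section{Applications to H\"older and analytic targets}\label{sec:apps}

\subsection{Lower bounds on the running time}

\begin{prop}\label{prop:lower}
Let $n=L^d$, with $L$ a sufficiently large integer. Every algorithm satisfies
\[
\sup_V\Big(|b_\calA(V)|+\bE_V[|W|;C\ge n]\Big)\ge
\begin{cases}
\exp\big(-\frac sd\,n\log n-Kn\big)&\text{on }\calH_s,\ s\ge0,\\[2pt]
\exp\big(-\frac{ad}2\,n^{1+1/d}-Kn\log n\big)&\text{on }\calS_a.
\end{cases}
\]
Neither $K$ nor the threshold for $L$ depends on the algorithm.
\end{prop}

\begin{proof}
Since $f$ is not constant, some real trigonometric polynomial $h_0$ has $\mu h_0=0$ and $\mu(fh_0)<0$. Let $w_0$ be $1$ plus a small positive multiple of $h_0$. The logarithm is continuous near the constant $1$ in the norm defining the class. So there are $\eta_0,c_0>0$ such that every real $w$ within $\eta_0$ of $w_0$ in that norm has $V=-\log w$ in the class, and
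\begin{equation}\label{eq:base}
\tfrac12\le w\le2,\qquad \mu f-\pi_Vf\ge2c_0 .
\end{equation}

We will choose $\phi=(\phi_1,\dots,\phi_p)$ so that $w_t=w_0+\sum_kt_k\phi_k$ stays in this neighborhood for $t\in[-1,1]^p$. Then $E_x=\bR\phi(x)$. Put $Z(t)=\mu w_t$ and $F(t)=\mu(fw_t)/Z(t)$, a ratio of affine functions. For $P$ homogeneous of degree $n$, the Leibniz rule and Euler's identity give
\begin{equation}\label{eq:PF}
P(\partial)F=(-1)^{n-1}(n-1)!\,Z^{-n}\,\big\langle\nabla P(\mu\phi),\ \mu((f-F)\phi)\big\rangle .
\end{equation}

For $q\ge1$, convolve a smooth density on $[-\frac12,\frac12]$ with $q$ uniform densities on $[-\frac1{2q},\frac1{2q}]$. Let $\chi_q$ be the $p$-fold tensor power of the result. Putting each derivative on a different uniform factor shows that
\begin{equation}\label{eq:chi}
\|\partial^\alpha\chi_q\|_1\le(2q)^{|\alpha|}\qquad\text{if }\max_k\alpha_k\le q .
\end{equation}

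\emph{H\"older classes.} Let $\varphi\ge0$ be smooth and compactly supported in $(0,2\pi)^d$, with $\mu\varphi=1$. Extend it periodically and put $\varphi_L(x)=\varphi(Lx)$. Write $\theta L^{-s}\varphi_L=\phi_1+\dots+\phi_n$ as the sum of its $n$ disjoint bumps. For a small $\theta>0$ independent of $L$, all $w_t$ stay in the neighborhood.

Each $\phi(x)$ has at most one nonzero coordinate, so $P(\xi)=\xi_1\cdots\xi_n$ meets the hypothesis of Theorem~\ref{thm:lower}. With $\zeta=\mu\phi_k=\theta L^{-s}/n$, the inner product in \eqref{eq:PF} is $n\zeta^n(\mu(f\varphi_L)-F)$. The Riemann--Lebesgue lemma gives $\mu(f\varphi_L)\to\mu f$. Hence $\mu(f\varphi_L)-F\ge c_0$ for large $L$, by \eqref{eq:base}. Theorem~\ref{thm:lower} with $\chi_1$ now gives the lower bound
\[
c_0\,n!\,(\zeta/4)^n\ \ge\ c_0\,(\theta/4e)^n\,n^{-sn/d}.
\]

\emph{Analytic classes.} Let $\Gamma=\{0,\dots,L-1\}^d$, $p=(2L-1)^d$ and $\theta=\eta_0/p$. Take as coordinates of $\phi$ the constant $\theta$ and the functions
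\[
\theta e^{-a|k|_1}\cos(k\cdot x),\qquad\theta e^{-a|k|_1}\sin(k\cdot x),
\]
with one $k$ from each pair $\pm k$ of nonzero elements of $\Gamma-\Gamma$. Each is bounded by $\theta$ on the complex domain. Define $P$ by requiring, for real signed measures $\nu$,
\[
P(\nu\phi)=\det\Big[\int e^{\mathrm i(j-k)\cdot x}\,\nu(dx)\Big]_{j,k\in\Gamma}.
\]
The matrix is Hermitian and linear in $\nu\phi$, so $P$ is real and homogeneous of degree $n$. If $\nu$ is supported on $n-1$ points, the matrix has rank at most $n-1$. Thus $P$ meets the hypothesis of Theorem~\ref{thm:lower}.

At $\nu=\mu$ the matrix is the identity, where the derivative of the determinant is the trace. The inner product in \eqref{eq:PF} is therefore $n(\mu f-F)$. So $P(\partial)F$ has constant sign and modulus at least $c_0\,n!\,2^{-n}$.

Entry $(j,k)$ is a linear form whose coefficients have absolute sum at most $2\theta^{-1}e^{a|j-k|_1}$. If $j_*$ is the center of $\Gamma$, every permutation $\sigma$ of $\Gamma$ satisfies
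\[
\sum_j|j-\sigma(j)|_1\le2\sum_j|j-j_*|_1\le dnL/2 .
\]
Expanding the determinant and using \eqref{eq:chi} gives
\[
\|P(\partial)\chi_n\|_1\le n!\,(4n/\theta)^n\,e^{adnL/2}.
\]
Since $1/\theta=O(n)$, Theorem~\ref{thm:lower} completes the proof.
\end{proof}

The next bound will show that a fast scheme needs many processors.

\begin{prop}\label{prop:single}
If $\sup_V\bE_VC\le T$ with $T\ge2$, then $\sup_V\bE_V|W-\pi_Vf|$ is at least $T^{-K}$ on $\calH_s$, $s\ge0$, and at least $e^{-KT}$ on $\calS_a$. The constant $K$ does not depend on the algorithm.
\end{prop}

\begin{proof}
We may clip $W$ to $[-1,1]$. Use the families of the previous proof, with $L$ large enough and $8T/c_0\le n=L^d=O(T)$. Fix the seed and a cell on which $C\le2T$. We construct $h=\sum_k\tau_k\phi_k$ that vanishes at the queried points.

In the H\"older case, delete from $\varphi_L$ the bumps that were queried. Then $\mu|h-\varphi_L|\le2T/n$ and $\max_k|\tau_k|\le H:=L^s/\theta$.

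In the analytic case, consider the functions in the span of $\{e^{\mathrm ij\cdot x}\}_{j\in\Gamma}$ that vanish at the queried points. Take an $L^2(\mu)$-orthonormal basis $(u_l)$ of this space and put $h=n^{-1}\sum_l|u_l|^2$. Then $0\le h\le1$, $\mu(1-h)\le2T/n$, and $\max_k|\tau_k|\le H:=2e^{adL}/\theta$.

In both cases $\tau$ is parallel to the cell, and $\partial_\tau F=\mu((f-F)h)/Z\ge c_0/4$ on $[-1,1]^p$. As $W$ is constant on the cell, integration by parts there gives
\[
\frac{c_0}4\int\chi_1\le\int(W-F)\,\partial_\tau\chi_1\le H\int|W-F|\sum_k|\partial_k\chi_1| .
\]
Apply Lemma~\ref{lem:cells} to the difference of the outer integrands, multiplied by $\mathbf 1\{C\le2T\}$, and average over the seed. Since $\bP_V[C\le2T]\ge\frac12$, we obtain $c_0/8\le2pH\sup_V\bE_V|W-\pi_Vf|$, which implies both bounds.
\end{proof}

\subsection{Estimators from rejection sampling}

Our first expansion is rejection sampling with improving envelopes, with the acceptance variables integrated out as in \citet{CR96}.

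\begin{prop}\label{prop:reject}
The class $\calH_s$, $s>0$, has an expansion with $\Delta_n\le\exp(-(\frac sd-o(1))\,n\log n)$. The class $\calS_a$ has one with $\Delta_n\le K\exp(-cn^{1+1/d})$, for some $c>0$.
\end{prop}

\begin{proof}
From a regular grid of $q$ points, $w$ can be approximated uniformly with error $O(q^{-s/d})$ on $\calH_s$, by piecewise polynomial interpolation. On $\calS_a$, trigonometric interpolation has error $O(e^{-cq^{1/d}})$. Given tolerances $e_k\to0$, use nested dyadic grids, shift the interpolants upward, and cap them at $e^M$. This gives envelopes with
\[
w\le w_k\le\min(w+e_k,\,e^M).
\]
Let $q_k$ be the number of evaluations needed for $w_1,\dots,w_k$. Put
\[
Z_k=\mu w_k,\qquad\nu_k=w_k\mu/Z_k,\qquad D_k=w_k-w,\qquad\rho_k=\mu D_k/Z_k .
\]
Since $\nu_k=(1-\rho_k)\pi_V+D_k\mu/Z_k$, we have
\[
\pi_V-\nu_k=\big(\rho_k\nu_{k+1}-D_k\mu/Z_k\big)+\rho_k(\pi_V-\nu_{k+1}).
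\]
Iterate this identity, noting that $\rho_k\to0$. With $X_1,X_2,\dots$ independent and uniform, the result is
\begin{equation}\label{eq:series}
\pi_Vh=\nu_1h+\sum_{N\ge1}\bE\Big[H_N\prod_{k=1}^ND_k(X_k)\,\big(h(X_{N+1})-h(X_N)\big)\Big],
\end{equation}
where $H_N=w_{N+1}(X_{N+1})/(Z_1\cdots Z_{N+1})\le e^{M(N+2)}$. This has the form \eqref{eq:exp}, with weights $g_N=e^{M(N+2)}e_1\cdots e_N$ and costs $n_N=N+q_{N+1}$.

On $\calH_s$, take $e_k=\eta\,(\log(k+2)/k)^{s/d}$. Then $n_N\sim N$ and $\log g_N\sim-\frac sdN\log N$. On $\calS_a$, take $e_k=\eta\exp(-k^{1/d})$. Then $n_N=O(N)$ and $\log g_N\sim-\frac d{d+1}N^{1+1/d}$. In both cases $\sum_Ng_N\to0$ as $\eta\to0$, while $\nu_1\ge e^{-2M}\mu$. A small fixed $\eta$ therefore meets Definition~\ref{def:exp}.
\end{proof}

This matches Proposition~\ref{prop:lower} to first order on $\calH_s$, and up to a constant in the exponent on $\calS_a$.

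\subsection{The optimal estimator on the circle}

Now let $d=1$. The $N$-th term of \eqref{eq:series} evaluates $w$ at $N$ random points. We split it into pieces, each using only a subset of those points, so that a piece using $n$ points has size about $e^{-an^2/2}$. The change of basis in Step~3 below is borrowed from the linear-algebra proof of the Sauer--Shelah lemma \citep{Smo97}. The choice of signs in Step~2 was suggested by the flipped cones of \citet{Law91}.

\begin{lemma}\label{lem:split}
There are numbers $\kappa_n=\exp(-an^2/2+O(n\log n))$ with the following property. Let $x_1,\dots,x_N\in\bT$ be distinct, and let $I\subset\bR^N$ be a box with sides of length at most one. There are functions $\Phi_S:\bR^S\to\bR$, indexed by $S\subset\{1,\dots,N\}$, such that for every $V\in\calS_a$ the values $y_i=w(x_i)$ satisfy
\begin{gather*}
\vol\{u\in I:\ u_i>y_i\text{ for all }i\}=\sum_S\Phi_S(y_S),\\
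|\Phi_S(y_S)|\le2^NN!\,\min(\vol I,\kappa_{|S|}).
\end{gather*}
The functions do not depend on $V$ and are jointly Borel in $(x,I,y_S)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an approximate linear relation among the values.} Let $\tau(z)=\tanh(\pi z/4a)$, and form the Blaschke product
\[
B_0(z)=\tau(z)\prod_{k\ge1}\tau(2\pi k+z)\,\tau(2\pi k-z).
\]
It is holomorphic near the strip $|\operatorname{Im}z|\le a$, real on $\bR$, and of modulus one on the boundary of the strip. Its zeros in the strip are simple and form the set $2\pi\mathbb Z$. Also $B_0(z+2\pi)=-B_0(z)$.

Let $S$ have even size $n\ge2$, so that $B(z)=\prod_{i\in S}B_0(z-x_i)$ is periodic. Put $\lambda_i=1/B'(x_i)\in\bR$. Integrate $w/B$ around one period of a narrower strip, and let its half-width increase to $a$. The vertical sides cancel, and the residue theorem gives
\begin{equation}\label{eq:relation}
\Big|\sum_{i\in S}\lambda_iy_i\Big|\le2e^M .
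\end{equation}

We next show that the $\lambda_i$ are large. List the points of $S$ and their $2\pi$-translates in increasing order as $(z_j)_{j\in\mathbb Z}$, so that $z_{j+n}=z_j+2\pi$. The function $\omega=-\log\tau$ is positive, decreasing and convex on $(0,\infty)$. It has a logarithmic singularity at $0$, and $\int_0^\infty\omega=\frac{4a}\pi\cdot\frac{\pi^2}8=\frac{\pi a}2$. For each $l$, the average of $z_{j+l}-z_j$ over $1\le j\le n$ is $2\pi l/n$. By Jensen's inequality,
\begin{align}
\sum_{i\in S}\log|\lambda_i|&=n\log\frac{4a}\pi+2\sum_{l\ge1}\sum_{j=1}^n\omega(z_{j+l}-z_j)\notag\\
&\ge n\log\frac{4a}\pi+2n\sum_{l\ge1}\omega(2\pi l/n)\notag\\
&\ge n\log\frac{4a}\pi+\frac{n^2}\pi\int_{2\pi/n}^\infty\omega\ =\ \frac{an^2}2-O(n\log n).\label{eq:energy}
\end{align}
This bound is uniform in the positions of the points.

\emph{Step 2: guesses that are rarely all wrong.} For $u\in I$, define the bits $\beta_i=\mathbf 1\{u_i>y_i\}$. With $S$ and $\lambda$ as above, guess the bits in $S$ by
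\[
\gamma_i^S=\mathbf 1\{\lambda_i\langle\lambda,u_S\rangle>0\}.
\]
The guesses do not depend on $y$. Discard the null set where $\langle\lambda,u_S\rangle=0$, and let $\varsigma$ be the sign of this inner product. If $\gamma_i^S\ne\beta_i$ for every $i\in S$, then $\varsigma\lambda_i(y_i-u_i)\ge0$ for every $i\in S$. By \eqref{eq:relation},
\[
\sum_{i\in S}|\lambda_i|\,|y_i-u_i|=\varsigma\langle\lambda,y_S\rangle-|\langle\lambda,u_S\rangle|\le2e^M .
\]
So the set of $u\in I$ where all these guesses are wrong has volume at most $\prod_{i\in S}4e^M/|\lambda_i|$.

If $|S|$ is odd, guess $0$ at its largest index and use the above rule on the rest. By \eqref{eq:energy}, for every $S$ the set where all guesses are wrong has volume at most $\kappa_{|S|}$, for numbers $\kappa_n$ as in the statement, with $\kappa_0=\kappa_1=1$.

\emph{Step 3: a change of basis.} Put $\Xi_S=\prod_{i\in S}(\beta_i-\gamma_i^S)$. It takes values in $\{0,\pm1\}$ and vanishes unless all guesses for $S$ are wrong. As a polynomial in $\beta$, it equals $\prod_{i\in S}\beta_i$ plus monomials on proper subsets of $S$, with coefficients in $\{0,\pm1\}$. Solving this triangular system gives
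\[
\beta_1\cdots\beta_N=\sum_Sc_S\,\Xi_S,\qquad\sum_S|c_S|\le A_N,
\]
where the $c_S$ depend only on the guesses, $A_0=1$, and $A_N=1+\sum_{k<N}\binom NkA_k$. We have $A_1=2$, and by induction $A_N\le1+(\sqrt e-1)2^NN!\le2^NN!$ for $N\ge2$.

Define $\Phi_S(y_S)=\int_Ic_S\,\Xi_S\,du$. Integrating the identity over $I$ gives the decomposition, and Step~2 gives the bound.
\end{proof}

\begin{prop}\label{prop:circle}
For $d=1$, the class $\calS_a$ has an expansion with
\[
\Delta_n\le\exp\big(-an^2/2+O(n^{7/4})\big).
\]
\end{prop}

\begin{proof}
Use \eqref{eq:series} with $e_k=\eta e^{-\sqrt k}$ and $\eta\le1$. Then $q_k=O(\sqrt k)$ and $e_1\cdots e_N\le\eta^N\exp(-\frac23N^{3/2})$. The product $\prod_{k\le N}D_k(X_k)$ is the volume in Lemma~\ref{lem:split} for the box
\[
I=\prod_{k\le N}\,[w_k(X_k)-e_k,\ w_k(X_k)].
\]
Index the new terms by $\iota=(N,S)$. Set $G_\iota=H_N\Phi_S$, $Y_\iota=X_{N+1}$ and $Y'_\iota=X_N$. Both $I$ and $H_N$ are known from the grid, so beyond the grid only the points $X_i$ with $i\in S$ need to be evaluated. We may thus take
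\[
n_\iota=|S|+q_{N+1},\qquad g_\iota=e^{M(N+2)}\,2^NN!\,\min(e_1\cdots e_N,\ \kappa_{|S|}).
\]

The weights with a given $N$ sum to at most $\eta^N\exp(-\frac23N^{3/2}+O(N\log(N+1)))$. So the series converges absolutely, and a small fixed $\eta$ gives $2\sum_\iota g_\iota\le e^{-2M}$, as Definition~\ref{def:exp} requires.

Consider the terms with $n_\iota=n$. Those with $N>n^{3/2}$ have total weight $O(\exp(-cn^{9/4}))$. If $N\le n^{3/2}$, then $q_{N+1}=O(n^{3/4})$, so $|S|\ge n-O(n^{3/4})$. These terms have total weight at most
\[
\exp\Big(O(n^{3/2}\log n)-\tfrac a2\big(n-O(n^{3/4})\big)^2\Big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:ars}
Adaptive rejection sampling cannot reach this exponent. Consider a sampler whose envelope dominates every density in the class consistent with the evaluations so far, and which evaluates each proposal it rejects. Run it on $V=0$. After $k$ evaluations, form $B$ from the evaluated points, adding one point if their number is odd. Both $V=\pm MB$ are consistent with the data, so the envelope is at least $e^{M|B|}$. Since $\mu\log|B_0|=-a/2$, Jensen's inequality gives $\mu|B|\ge e^{-a(k+1)/2}$. The next proposal is therefore rejected with probability at least $ce^{-ak/2}$. Hence $\bP[C\ge n]\ge\exp(-an^2/4-O(n))$.
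\end{remark}

\section{Optimal tails and completion times}\label{sec:completion}

\subsection{Comparison of unbiased, biased and exact methods}

\begin{theorem}\label{thm:main}
Let $R(n)=\frac sd\,n\log n$ for $\calH_s$ with $s>0$, and $R(n)=\frac a2n^2$ for $\calS_a$ with $d=1$.
\begin{enumerate}
\item Every unbiased algorithm with $\sup_Vv_\calA(V)<\infty$ satisfies
\[
\sup_V\bP_V[C\ge n]\ge e^{-(2+o(1))R(n)},
\]
and one such algorithm $\calA^*$ attains equality.
\item Every exact sampler satisfies $\sup_V\bP_V[C\ge n]\ge e^{-(1+o(1))R(n)}$, and one attains equality.
\item As $\epsilon\to0$,
\[
T^*(\epsilon)\sim R^{-1}\big(\log(1/\epsilon)\big).
\]
This is attained by averaging copies of $\calA^*$, at expected total cost $O(\epsilon^{-2})$.
\end{enumerate}
The same statements hold with $R(n)=n$ for $\calH_0$, and with $R(n)=n^{1+1/d}$ for $\calS_a$ with $d\ge2$, up to constant factors in the exponents and in $T^*(\epsilon)$.
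\end{theorem}

\begin{proof}
The left side in Proposition~\ref{prop:lower} is nonincreasing in $n$, and $\lceil n^{1/d}\rceil^d\sim n$. Hence, uniformly over algorithms,
\begin{equation}\label{eq:master}
\sup_V\Big(|b_\calA(V)|+\bE_V[|W|;C\ge n]\Big)\ge e^{-(1+o(1))R(n)}.
\end{equation}
The lower bound in part~1 follows from $\bE[|W|;C\ge n]^2\le\bE[W^2]\,\bP[C\ge n]$. For part~2, let $W$ be $f$ applied to the sample, so that $|W|\le1$. The matching algorithms come from Theorem~\ref{thm:upper} with Propositions~\ref{prop:reject} and~\ref{prop:circle}.

For part~3, write $\ell=\log(1/\epsilon)$, fix $\delta\in(0,1)$, and note that $R(n)/n$ is nondecreasing. Average $m=\lceil\epsilon^{-2}\sup_Vv_{\calA^*}(V)\rceil$ copies of $\calA^*$. The expected total cost is $O(\epsilon^{-2})$. With $n=\lceil(1+\delta)R^{-1}(\ell)\rceil$, we have $R(n)\ge(1+\delta)\ell$, and so
\[
\bE_V\big[\max_{i\le m}C(\calA^*_i)\big]\le n+m\sum_{k>n}e^{-(2-o(1))R(k)}=n+o(1).
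\]

Conversely, let $(\calA,m)$ have mean-squared error at most $\epsilon^2$ on the class. We may assume that its completion time is $O(R^{-1}(\ell))$. This is $O(\ell)$ on $\calH_s$ and $o(\ell)$ on $\calS_a$. One copy has mean-squared error at most $m\epsilon^2$, so Proposition~\ref{prop:single} gives $m\epsilon^2\ge\epsilon^{o(1)}$. In particular $m\ge1/\epsilon$ for small $\epsilon$.

Take $n=\lfloor(1-\delta)R^{-1}(\ell)\rfloor$. By \eqref{eq:master}, for small $\epsilon$ there is a $V$ such that $\alpha=\bP_V[C\ge n]$ satisfies
\begin{align}
\epsilon^{1-\delta/2}&\le|b_\calA(V)|+\bE_V[|W|;C\ge n]\notag\\
&\le\epsilon+\sqrt{v_\calA(V)\,\alpha}+2\alpha\ \le\ \epsilon\,\big(1+\sqrt{m\alpha}+2m\alpha\big).\label{eq:many}
\end{align}
Here we used $|\bE_VW|\le2$, $v_\calA(V)\le m\epsilon^2$ and $m\ge1/\epsilon$. Thus $m\alpha\to\infty$, and the completion time at $V$ is at least $n(1-e^{-m\alpha})\sim n$. Letting $\delta\to0$ proves part~3.

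For the remaining classes, use Example~\ref{ex:reject} or Proposition~\ref{prop:reject} for the upper bounds. The same argument applies, with $1+\delta$ and $1-\delta$ in the choices of $n$ replaced by a large and a small constant.
\end{proof}

Running times that are sub-Gaussian with a common parameter and bounded means satisfy $\bP_V[C\ge n]\le Ke^{-cn^2}$, and conversely. By part~1, an unbiased estimator with bounded variance can have this property on $\calS_a$ with $d=1$, and on none of the other classes.

Part~3 shows that allowing bias gains nothing to first order. Exact sampling does have a price: generating $\epsilon^{-2}$ exact samples in parallel takes twice as long on $\calH_s$, and $\sqrt2$ times as long on the analytic circle.

The proof also determines the smallest total variation error of a sampler limited to $n$ evaluations. It is $e^{-(1+o(1))R(n)}$, by \eqref{eq:master} and by interrupting the exact sampler. On $\calH_s$ this doubles the exponent of \citet{HB23} and shows that no further improvement is possible.

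\subsection{Remarks on implementation and scope}

\begin{itemize}
\item Knowledge of the class: The optimal algorithms use $M$ and either $s$ or $a$. They do not use $\epsilon$. Coupled chains need no such constants, which remains a practical advantage.
\item Arithmetic: We count only evaluations of $V$. The lower bounds hold for any cost that charges at least one unit per evaluation. The functions $\Phi_S$ are expensive to compute, and we do not claim that Proposition~\ref{prop:circle} gives a practical method.
\item Derivatives: The lower bounds on $\calH_s$ still hold if a query returns all available derivatives of $V$, since it still reveals at most one coordinate of $t$. They therefore cover Langevin and Hamiltonian methods.
\item Averaging: Part~3 concerns averages of independent replicates. If processors may return raw density values to a central node, self-normalized importance sampling needs only one evaluation per processor. Parts~1 and~2 do not depend on how outputs are combined.
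\item Worst case: The hardest potential in the lower bounds may depend on $n$. We make no claim about the tail at a single fixed potential.
\end{itemize}

\section{Gaussian targets in high dimension: a case study}\label{sec:gauss}

The gains above shrink as the dimension grows. We now show that in high dimension they disappear, even for well-conditioned Gaussian targets. Let $V(x)=x^\top Ax/2$ on $\bR^d$, with $I\preceq A\preceq3I$. Let $f(x)=x_1^2$, so that $\pi_Vf=(A^{-1})_{11}$. A query returns $\nabla V(x)=Ax$, which also determines $V(x)$.

\begin{prop}\label{prop:gauss}
There is an absolute constant $c>0$ such that, whenever $2n-1\le d$, every algorithm satisfies
\[
\sup_V\Big(|b_\calA(V)|+\bE_V[|W|;C\ge n]\Big)\ge c^n .
\]
\end{prop}

\begin{proof}
Put $r=2n-1$. Take $A=\operatorname{diag}(2I_r+X,\,I_{d-r})$, where $X$ is symmetric with operator norm at most one. Give symmetric matrices the trace inner product, so that $\partial$ has entries $\frac12(1+\delta_{ij})\,\partial/\partial X_{ij}$. If $\bar x$ denotes the first $r$ coordinates of $x$, then $E_x=\{\bar xz^\top+z\bar x^\top:z\in\bR^r\}$. These matrices have rank at most two, so $P=\det$ vanishes on any sum of $n-1$ such spaces.

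We use the symmetric Cayley identity \citep[Theorem~2.2]{CSS13}. For a positive definite matrix variable $Y$, a real $\beta$, and index sets $J,J'$ of size $k$, it states that
\[
\det(\partial_{J,J'})(\det Y)^\beta=\pm\,\beta\big(\beta+\tfrac12\big)\cdots\big(\beta+\tfrac{k-1}2\big)(\det Y)^{\beta-1}\det Y_{J^c,J'^c},
\]
with the plus sign when $J=J'$. Take $k=r$ and $Y=2I+X$. Differentiate in $\beta$ at $0$, and then in $Y_{11}$. For $F=(Y^{-1})_{11}$ this gives
\[
-P(\partial)F=2^{1-r}(r-1)!\,\frac{(Y^{-1})_{11}}{\det Y}\ \ge\ 2^{1-r}\,3^{-r-1}\,(r-1)! .
\]

Let $D=\det(I+X)\det(I-X)$ on $\Omega=\{\|X\|\le1\}$, and let $\beta=r+1$. The density $\chi\propto D^\beta\mathbf 1_\Omega$ is of class $C^r$, because $D$ vanishes on the boundary of $\Omega$. Expanding the determinant of a sum gives the Leibniz rule
\[
\det(\partial)(gh)=\sum_{|J|=|J'|}\pm\big(\det(\partial_{J,J'})g\big)\big(\det(\partial_{J^c,J'^c})h\big),
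\]
which has at most $4^r$ terms. A minor of $I\pm X$ of order $k$ has modulus at most $2^k$. Cayley's identity therefore gives $|P(\partial)D^\beta|\le(16\beta)^rD^{\beta-1}$ on $\Omega$.

On $\frac12\Omega$, which is a fraction $2^{-r(r+1)/2}$ of $\Omega$, we have $D\ge(3/4)^r$. By H\"older's inequality,
\[
\frac{\int_\Omega D^{\beta-1}}{\int_\Omega D^\beta}\le\Big(\frac{\vol\Omega}{\int_\Omega D^\beta}\Big)^{1/\beta}\le(4/3)^r\,2^{r/2}\le2^r .
\]
So $\|P(\partial)\chi\|_1\le(32(r+1))^r$. Theorem~\ref{thm:lower} and Stirling's formula finish the proof.
\end{proof}

An unbiased algorithm with second moment at most $K$ therefore has $\sup_V\bP_V[C\ge n]\ge c^{2n}/K$ for all $n\le(d+1)/2$. Moreover, the calculation \eqref{eq:many} applies to any average of $m\ge1/\epsilon$ replicates with mean-squared error $\epsilon^2$. It gives completion time $\Omega(\min\{d,\log(1/\epsilon)\})$. In this massively parallel regime, the logarithmic dependence on $\epsilon$ that \citet{WBG24} obtain for unbiased MCMC cannot be improved once $d\ge\log(1/\epsilon)$.

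\section{Discussion}\label{sec:disc}

The lightest running-time tail available to an unbiased estimator is set by the smoothness and the dimension of the target. In both cases where we found the constant, the best unbiased estimator finishes as soon as the best biased one, to first order, and strictly sooner than exact sampling.

Two questions remain open. The first is the constant for analytic targets when $d\ge2$, where our bounds agree only in order. The second is whether the decomposition in Lemma~\ref{lem:split} can be replaced by one computable in polynomial time. That would carry the gain over adaptive rejection sampling in Remark~\ref{rem:ars} to an implementable algorithm.

\begin{thebibliography}{99}
\small
\bibitem[Achddou et~al.(2019)]{ALCB19} Achddou, J., J.~Lam-Weil, A.~Carpentier, and G.~Blanchard (2019). A minimax near-optimal algorithm for adaptive rejection sampling. \emph{Algorithmic Learning Theory}.
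\bibitem[arXiv:2612.07272(2026)]{CLUE26} arXiv:2612.07272 (2026). Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. Preprint.
\bibitem[Caracciolo et~al.(2013)]{CSS13} Caracciolo, S., A.~D. Sokal, and A.~Sportiello (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. \emph{Adv. Appl. Math.} 50.
\bibitem[Casella and Robert(1996)]{CR96} Casella, G. and C.~P. Robert (1996). Rao--Blackwellisation of sampling schemes. \emph{Biometrika} 83.
\bibitem[Chopin et~al.(2024)]{CCS24} Chopin, N., F.~R. Crucinio, and S.~S. Singh (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
\bibitem[Gilks and Wild(1992)]{GW92} Gilks, W.~R. and P.~Wild (1992). Adaptive rejection sampling for Gibbs sampling. \emph{Appl. Statist.} 41.
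\bibitem[Glynn and Heidelberger(1991)]{GH91} Glynn, P.~W. and P.~Heidelberger (1991). Analysis of parallel replicated simulations under a completion time constraint. \emph{ACM Trans. Model. Comput. Simul.} 1.
\bibitem[Glynn and Rhee(2014)]{GR14} Glynn, P.~W. and C.-H. Rhee (2014). Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.} 51A.
\bibitem[Holzm\"uller and Bach(2023)]{HB23} Holzm\"uller, D. and F.~Bach (2023). Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237.
\bibitem[Jacob et~al.(2020)]{JOA20} Jacob, P.~E., J.~O'Leary, and Y.~F. Atchad\'e (2020). Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B} 82.
\bibitem[Lawrence(1991)]{Law91} Lawrence, J. (1991). Polytope volume computation. \emph{Math. Comp.} 57.
\bibitem[Lin and Pinkus(1993)]{LP93} Lin, V.~Ya. and A.~Pinkus (1993). Fundamentality of ridge functions. \emph{J. Approx. Theory} 75.
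\bibitem[Nacu and Peres(2005)]{NP05} Nacu, \c{S}. and Y.~Peres (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15.
\bibitem[Nisan and Szegedy(1994)]{NS94} Nisan, N. and M.~Szegedy (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4.
\bibitem[Novak(1988)]{Nov88} Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer.
\bibitem[Rhee and Glynn(2015)]{RG15} Rhee, C.-H. and P.~W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63.
\bibitem[Smolensky(1997)]{Smo97} Smolensky, R. (1997). Well-known bound for the VC-dimension made easy. \emph{Comput. Complexity} 6.
\bibitem[Wang et~al.(2024)]{WBG24} Wang, G., J.~Blanchet, and P.~W. Glynn (2024). When are unbiased Monte Carlo estimators more preferable than biased ones? arXiv:2404.01431.
\end{thebibliography}

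\end{document}
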